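# NEST: Exact Model Agreement in Nonconvex Byzantine-Robust Decentralized Optimization up to a Sharp Two-Fifths Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Honest nodes that check received models against their own data can reach approximate stationarity under any number of Byzantine nodes, but they need not reach the same model. The recent analysis of LASA requires convexity, controls model disagreement only under quadratic growth, and leaves a disagreement floor. We introduce candidate budgets and a method, Nested-list Selection with local Tests (NEST), that needs neither assumption. For fixed $p>0$, NEST keeps an $\mathcal O(T^{-1/2})$ stationarity rate and a dimension-free heterogeneity floor on every graph and against any number of Byzantine nodes. On a complete graph with a Byzantine fraction below $2/5$, all honest nodes also hold **exactly the same model** at a common random index with probability at least $1-p-o(1)$. No signatures are used, so this passes the classical one-third barrier. The constant $2/5$ is sharp: from there on, no algorithm with a dimension-free floor can guarantee agreement with probability above $3/4$. We also determine the trade-off between $p$ and the floor up to a logarithm, and the best agreement probability beyond the threshold up to a factor $7/4$. With signatures, NEST attains agreement against any number of Byzantine nodes whenever the honest subgraph is connected.

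## 1 Introduction

Decentralized training asks nodes on a graph to produce one good model without a server. Byzantine nodes can attack both parts of this task. They can degrade the honest models, and they can drive honest nodes to different models. The second threat is serious for nonconvex objectives, whose approximate stationary points may be far apart and cannot safely be averaged.

### 1.1 Motivation and Related Work

With a trusted server, agreement is automatic, and tight error bounds for robust SGD are available (Ruan et al., 2026). Peer-to-peer methods obtain agreement from Byzantine broadcast, averaging agreement, or contractive gossip (Gupta & Vaidya, 2021; El-Mhamdi et al., 2021; Wu et al., 2023; Gaucher et al., 2025). Without signatures, these mechanisms stop at a Byzantine fraction of one third (Pease et al., 1980; Fischer et al., 1986). Randomization does not remove this barrier for classical agreement (Graham & Yao, 1989). Zhang et al. (2026) allow any Byzantine minority, but assume identically distributed honest data and rely on statistical detection of the attackers.

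Our starting point is the LASA paper (Anonymous, 2027). For smooth convex objectives with heterogeneity parameters $(\delta_1,\delta_2)$, its Theorem 3.1 bounds stationarity and *gradient* disagreement at a common random index by
$$\mathcal O\big(T^{-1/2}+\delta_1^2/(1-\delta_2)^2\big),\tag{1.1}$$
for any number of Byzantine nodes. Its Theorem 3.2 bounds *model* disagreement, up to a floor of the same order, after adding quadratic growth. Nonconvex objectives and other conditions for controlling model disagreement are left open. This leads to our question:

*Without convexity or a growth condition, when can honest nodes keep a guarantee like (1.1) and hold the very same model?*

### 1.2 Our Contributions

Let $n$ be the number of nodes, of which $h$ are honest and $b$ are Byzantine.

- **Stationarity with exact agreement.** We turn any relay protocol with a candidate budget into a nonconvex method that has the rate in (1.1) and an explicit probability of exact agreement (Theorem 3.1).
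- **Passing one third.** For $b<2n/5$, we give a signature-free relay protocol whose budget grows only linearly with its depth (Theorem 4.1). The agreement probability can therefore be made arbitrarily close to one. The classical impossibility does not apply, because the common model only has to be approximately stationary.
- **Lower bounds.** For $b\ge 2n/5$, the best agreement probability lies between $h/n$ and $\min\{3/4,\,h/(b+1)\}$. For $n/3\le b<2n/5$ and $\delta_2=0$, the best floor at a small failure probability $p$ is $\delta_1^2/p^2$, up to a factor $\mathcal O(\log^2(1/p))$ (Theorems 4.2 and 5.1).

Several tools are borrowed. Selection by a random radius and a random order is due to Calinescu et al. (2005), and our analysis of it follows Mendel & Naor (2007). Shared randomness plays a similar role in replicable learning (Impagliazzo et al., 2022). The relay uses the full-information exchange of Pease et al. (1980). The lower bounds combine the simulation argument of Fischer et al. (1986), covers of the type used by Arzhantseva et al. (2012), and a finite version of the forest count in Häggström (1997). To our knowledge, the linear budget and the two-fifths threshold are new.

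**Paper organization.** Section 2 defines candidate budgets, and Section 3 derives guarantees from them. Section 4 constructs relay protocols. Section 5 gives lower bounds, and Section 6 concludes. Proofs are in Appendices A–C.

## 2 Candidate Budgets for Decentralized Optimization

Nodes $1,\dots,n$ communicate in synchronous rounds over an undirected graph. A receiver knows which neighbor sent each message. Byzantine nodes may collude, observe the whole past, and send different messages to different receivers. There are no signatures unless stated otherwise. Each node $i$ in the honest set $\mathcal H$ holds $f_i:\mathbb R^d\to\mathbb R$, and the global objective is $F=\frac1h\sum_{i\in\mathcal H}f_i$.

Each honest node produces models $x_i^0,\dots,x_i^{T-1}$. As in Theorem 3.1 of Anonymous (2027), performance is measured at a common index $R$ that is uniform on $\{0,\dots,T-1\}$ and independent of the run. This index is the only shared randomness. Model and gradient disagreement are
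$$\mathcal C_t=\frac1h\sum_{i\in\mathcal H}\Big\|x_i^t-\frac1h\sum_{j\in\mathcal H}x_j^t\Big\|^2,\qquad 
\mathcal G_t=\frac1h\sum_{i\in\mathcal H}\Big\|\nabla F(x_i^t)-\frac1h\sum_{j\in\mathcal H}\nabla F(x_j^t)\Big\|^2 .$$
Exact agreement is the event $\mathcal C_R=0$.

Transmitted models lie on the grid $\mathcal Y=(dT)^{-1}\mathbb Z^d\cap[-T,T]^d$. A *candidate* is a pair $(j,y)\in\mathcal U:=[n]\times\mathcal Y$, where $j$ is its claimed origin.

**Definition 1 (Candidate budget).** A relay protocol of depth $K\ge1$ takes a model $y_i\in\mathcal Y$ at each honest node and returns lists $\Lambda_i^0,\dots,\Lambda_i^K\subseteq\mathcal U$. For a given graph and honest set, it admits **candidate budget** $M$ if, for all inputs and attacks,
$$(i,y_i)\in\Lambda_i^0,\qquad \Lambda_j^{r-1}\subseteq\Lambda_i^r\qquad(i,j\in\mathcal H,\ 1\le r\le K),\tag{2.1}$$
$$\Big|\bigcup_{i\in\mathcal H}\Lambda_i^K\Big|\le M.\tag{2.2}$$

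Honest lists may differ, but each lags the others by at most one level. On a complete graph, forwarding everything gives (2.1) with $M$ exponential in $K$. We will need $M$ to be subexponential.

**Notation.** Norms are Euclidean. Node $i$ starts at $z_i$, and $e_0=\max_{i\in\mathcal H}(f_i(z_i)-\inf f_i)$. Constants hidden in $\mathcal O(\cdot)$ do not depend on $T$, on the attack, or on the tolerance $\eta$ below.

## 3 Convergence Analysis with Candidate Budgets

We use Assumptions 1–3 of Anonymous (2027), with convexity removed.

**Assumption 1 (Stochastic gradients).** Given the past, each stochastic gradient drawn by an honest node is unbiased and has variance at most $\sigma^2$.

**Assumption 2 (Smooth objectives).** Each honest $f_i$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption 3 (Relative gradient heterogeneity).** For some $\delta_1\ge0$ and $\delta_2\in[0,1)$,
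$$\|\nabla f_i(x)-\nabla F(x)\|^2\le\delta_1^2+\delta_2^2\|\nabla F(x)\|^2\qquad(i\in\mathcal H,\ x\in\mathbb R^d).$$

Fix a tolerance $\eta>0$ and define acceptance thresholds by
$$\lambda=\frac{1+\delta_2}{1-\delta_2},\qquad \beta_0=0,\qquad \beta_r=2(\delta_1+\eta)\sum_{k=1}^r\lambda^k .\tag{3.1}$$
The method also uses a fixed public table $(r_t,\prec_t)_{t<T}$, where $r_t\in[K]$ and $\prec_t$ is a linear order on $\mathcal U$. Lemma A.1 supplies this table.

**Algorithm 1 (NEST at honest node $i$, for $T\ge M$).**

1. *Train.* Run $T$ steps of SGD on $f_i$ with stepsize $1/(L\sqrt T)$. Let $y_i'$ be uniform among the $T$ query points. If $\|y_i'\|_\infty\le T$, round it to a nearest $y_i\in\mathcal Y$. Otherwise set $y_i=0$.
2. *Relay.* Run the relay protocol on $y_i$. If the resulting lists contain more than $M$ distinct candidates, empty them.
3. *Test.* For each listed model $y$, let $\ell_i(y)$ be the norm of the average of $\lfloor T/M\rfloor$ fresh stochastic gradients of $f_i$ at $y$. Set
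$$A_i^r=\{(i,y_i)\}\cup\{(j,y)\in\Lambda_i^r:\ell_i(y)\le\beta_r\}.$$
4. *Select.* For each $t<T$, let $x_i^t$ be the model in the $\prec_t$-first element of $A_i^{r_t}$.

Each node draws at most $2T$ stochastic gradients and needs no exact loss values.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold, and fix $K$ and $M$.*

*(i) For every graph, Byzantine set, relay protocol, and $i\in\mathcal H$,*
$$\max\big\{\mathbb E\|\nabla F(x_i^R)\|^2,\ \mathbb E[\mathcal G_R]\big\}\le\frac{4(2Le_0+\sigma^2)}{(1-\delta_2)^2\sqrt T}+\frac{2(\delta_1+\beta_K)^2}{(1-\delta_2)^2}+\mathcal O\Big(\frac1T\Big).\tag{3.2}$$

*(ii) If the relay protocol admits candidate budget $M$, then*
$$\Pr[\mathcal C_R=0]\ \ge\ \Big(\frac hM\Big)^{1/K}-\mathcal O\Big(\frac1{\eta^2\sqrt T}+\sqrt{\frac{d\log(2dT)}T}\Big).\tag{3.3}$$

Part (i) rests only on local SGD and the local tests. It holds for any thresholds bounded by $\beta_K$, and $\beta_K=0$ gives (1.1) without convexity. Part (ii) shows what positive thresholds buy.

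If $\delta_1>0$, we take $\eta=\delta_1$. For fixed $K$ and $\delta_2$, the floor then remains $\mathcal O(\delta_1^2)$. If $\delta_1=0$, taking $\eta=T^{-1/4}\log T$ makes the right side of (3.2) $\mathcal O(T^{-1/2}\log^2T)$, and the error term in (3.3) still vanishes.

## 4 Quorum Relay: Linear Budgets below Two Fifths

We now construct a signature-free relay on the complete graph.

**Views.** A view of depth $0$ with label $j$ is a candidate $(j,y)$. A view of depth $t+1$ with label $j$ is a tuple $v=(j;v_1,\dots,v_n)$, where $v_l$ is a view of depth $t$ with label $l$. Its *children* are $\operatorname{ch}(v)=\{v_1,\dots,v_n\}$, and its *truncation* is $v^-=v_j$.

Honest node $i$ starts with $v_i^0=(i,y_i)$. In each round it sends $v_i^t$ to everyone and forms $v_i^{t+1}$ from its own view and those received. A missing or malformed message is replaced by a default view with the correct depth and label.

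**Quorums.** A quorum of depth $t$ is a set $Q$ of more than $3n/5$ views of depth $t$ with distinct labels. If $t\ge1$, we also require that $Q^-=\{u^-:u\in Q\}$ be a quorum and that
$$Q^-\subseteq\operatorname{ch}(u)\qquad\text{for every }u\in Q.\tag{4.1}$$
Thus the members of a quorum report one another's histories consistently. A child $w$ of $v$ is *trusted* if some quorum contained in $\operatorname{ch}(v)$ includes both $w$ and $v^-$.

**Lists.** Put $t_0=4(K+1)^4$. For a view $v$ of depth $t_0$, let $\Lambda(v)$ contain only the candidate obtained by truncating $v$ to depth $0$. For a deeper view, let $\Lambda(v)$ be the union of $\Lambda(w)$ over its trusted children $w$. Quorum Relay returns
$$\Lambda_i^r=\Lambda(v_i^{t_0+r}),\qquad 0\le r\le K.$$
It takes $t_0+K$ rounds and does not use the value of $b$.

**Theorem 4.1.** *On the complete graph with $b<2n/5$, Quorum Relay admits candidate budget $M=3n(2K+1)$.*

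Byzantine nodes can invent a long chain of overlapping quorums. However, two quorums that meet must share more than a third of their members after one truncation. The proof shows that this prevents the chain from branching.

Combining the budget with Theorem 3.1 gives our main guarantee.

**Theorem 4.2.** *Suppose Assumptions 1–3 hold with $\delta_1>0$. Let $\eta=\delta_1$, $n\ge2$, and $p\in(0,1/2]$. Each version of NEST below satisfies (3.2) for every graph and Byzantine set. In addition, as $T\to\infty$:*

*(i) **Below two fifths.** With Quorum Relay and $K=\mathcal O(p^{-1}\log(1/p))$, we have $\Pr[\mathcal C_R=0]\ge1-p-o(1)$ on the complete graph whenever $b<2n/5$.*

*(ii) **Any number of Byzantine nodes.** With $K=1$ and a rotating choice in Step 4, we have $\Pr[\mathcal C_R=0]\ge h/n-o(1)$ on the complete graph for every $b$.*

*(iii) **With signatures.** With unforgeable signatures and $K=\lceil p^{-1}\log n\rceil$, we have $\Pr[\mathcal C_R=0]\ge1-p-o(1)$ for every $b$, on every graph whose honest subgraph is connected.*

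For $\delta_2=0$, the floor in (i) is $\mathcal O(\delta_1^2p^{-2}\log^2(1/p))$, with an absolute constant. Part (i) also holds on any known $(2\bar b+1)$-connected graph with $b\le\bar b<2n/5$. There, majority voting over $2\bar b+1$ internally disjoint paths emulates each link between honest nodes (Dolev, 1982).

## 5 Lower Bounds

Fix the complete graph, $n$, $b$, $L$, $\delta_1>0$, and $\delta_2$. Consider any signature-free algorithm. Its nodes may know these parameters and their own objectives completely, use private randomness, and send messages of any length.

We say the algorithm has *floor* $\varepsilon^2<\infty$ and *agreement level* $\alpha$ if
$$\limsup_{T\to\infty}\ \sup_{\text{attacks}}\ \max_{i\in\mathcal H}\mathbb E\|\nabla F(x_i^R)\|^2\le\varepsilon^2,\qquad 
\liminf_{T\to\infty}\ \inf_{\text{attacks}}\Pr[\mathcal C_R=0]\ge\alpha$$
for every honest set of size $h$ and every instance of Assumptions 1–3, in every dimension.

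**Theorem 5.1.** *Let $h\ge2$. Every such algorithm satisfies the following, even if the instances are restricted to strongly convex quadratics with $\sigma=0$.*

*(i) If $b\ge2n/5$, then $\alpha\le\min\{3/4,\ h/(b+1)\}$.*

*(ii) If $b\ge n/3$ and an integer $k\ge1$ satisfies $(2k+1)(1-\alpha)\le1/2$, then*
$$\varepsilon^2\ge\frac{\delta_1^2}8\max\{16k^2,\ \lambda^{2k}\}.$$

*(iii) If $b\ge n/3$, then $\limsup_T\sup_{\text{attacks}}\mathbb E[\mathcal G_R]\ge\delta_1^2/2$ on some instance.*

Hence agreement levels arbitrarily close to one are attainable **if and only if $b<2n/5$**. Beyond the threshold, the bound in (i) is at most $\frac74\cdot\frac hn$, so Theorem 4.2(ii) is optimal within that factor.

Part (ii) shows that the floor must grow as $p\to0$. The growth is quadratic in $1/p$ when $\delta_2=0$ and exponential in $1/p$ when $\delta_2>0$. NEST matches both after replacing $1/p$ by $\mathcal O(p^{-1}\log(1/p))$.

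Part (iii) explains why we measure agreement in probability: for $b\ge n/3$, the *expected* disagreement floor in (1.1) cannot be removed.

## 6 Discussion and Conclusion

Local tests can deliver a single common model without convexity or quadratic growth. Without signatures, they can do so with high probability exactly up to a Byzantine fraction of two fifths.

The result has costs. Unlike LASA, NEST takes heterogeneity bounds as inputs, although Appendix C.2 shows that some knowledge of $\delta_1$ is necessary. Deploying a single model requires drawing the common index $R$ after the run. The selection table is obtained nonconstructively. Quorum Relay sends $n^{\mathcal O(K^4)}$ models per message, which is independent of $T$ but impractical. An efficient signature-free protocol, the logarithmic gap in $K$, and the threshold on general sparse graphs remain open.

## A Convergence Proofs for Protocols with Budgets

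### A.1 Technical Lemmas

The first lemma uses the sampling argument of Newman (1991).

**Lemma A.1.** *Let $N=((K+1)|\mathcal U|+1)^M$ and $\zeta=\sqrt{(\log N)/T}$. There is a table $(r_t,\prec_t)_{t<T}$ with the following property. For every chain $\emptyset\ne U^0\subseteq\dots\subseteq U^K\subseteq\mathcal U$ with $|U^K|\le M$, the fraction of indices $t$ at which the $\prec_t$-first element of $U^{r_t}$ lies in $U^{r_t-1}$ is at least $(|U^0|/M)^{1/K}-\zeta$.*

*Proof.* Draw all levels and orders independently and uniformly. For a fixed chain, the AM–GM inequality shows that each index succeeds with probability
$$\frac1K\sum_{r=1}^K\frac{|U^{r-1}|}{|U^r|}\ge\Big(\frac{|U^0|}{|U^K|}\Big)^{1/K}.$$
By Hoeffding's inequality, the chain violates the claim with probability at most $e^{-2T\zeta^2}=N^{-2}$.

A chain is specified by at most $M$ elements and the level at which each first appears. There are thus at most $N$ chains, and a union bound finishes the proof. ∎

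**Lemma A.2.** *Let $Z_i$ be the maximum of $\|\nabla f_i(y_i)\|$ and all test errors $\big|\ell_i(y)-\|\nabla f_i(y)\|\big|$ at node $i$. Then*
$$\mathbb E Z_i^2\le\frac{2(2Le_0+\sigma^2)}{\sqrt T}+\mathcal O(1/T).$$

*Proof.* We first use the standard SGD estimate (Ghadimi & Lan, 2013). With $\gamma=1/(L\sqrt T)$, a step from $x$ decreases $f_i$ in conditional expectation by at least $\frac\gamma2\|\nabla f_i(x)\|^2-\frac{L\gamma^2\sigma^2}2$. Summing gives
$$\mathbb E\|\nabla f_i(y_i')\|^2\le(2Le_0+\sigma^2)/\sqrt T.$$

Let $g^t$ be the stochastic gradients used in Step 1. Then
$$\mathbb E\|y_i'-z_i\|^2\le\gamma^2T\sum_{t<T}\mathbb E\|g^t\|^2=\mathcal O(T),$$
so $\Pr[\|y_i'\|_\infty>T]=\mathcal O(1/T)$. Rounding moves a point by at most $1/T$. Hence
$$\mathbb E\|\nabla f_i(y_i)\|^2\le2\,\mathbb E\|\nabla f_i(y_i')\|^2+2L^2/T^2+\|\nabla f_i(0)\|^2\,\mathcal O(1/T).$$

At most $M$ models are tested, each with fresh samples. The expected sum of squared test errors is therefore at most $M\sigma^2/\lfloor T/M\rfloor=\mathcal O(1/T)$. ∎

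### A.2 Proof of Theorem 3.1

Assumption 3 and the triangle inequality give
$$(1-\delta_2)\|\nabla F(x)\|-\delta_1\le\|\nabla f_i(x)\|\le(1+\delta_2)\|\nabla F(x)\|+\delta_1.\tag{A.1}$$

**Part (i).** Every model $y$ in any $A_i^r$ satisfies $\|\nabla f_i(y)\|\le\beta_K+Z_i$. By (A.1), for every $t$,
$$\|\nabla F(x_i^t)\|^2\le\frac{2(\delta_1+\beta_K)^2+2Z_i^2}{(1-\delta_2)^2}.$$
Now apply Lemma A.2 and the inequality $\mathcal G_t\le\frac1h\sum_{i\in\mathcal H}\|\nabla F(x_i^t)\|^2$.

**Part (ii).** By (2.1) and (2.2), no honest node empties its lists. Let $\mathcal E$ be the event that $Z_i\le\eta$ for all honest $i$. Lemma A.2 and Markov's inequality give $\Pr[\mathcal E^c]=\mathcal O(\eta^{-2}T^{-1/2})$.

Assume $\mathcal E$ holds, and let $i,j$ be honest. Take a candidate in $A_j^{r-1}$ with model $y$. By (2.1), it lies in $\Lambda_i^r$. It also satisfies $\|\nabla f_j(y)\|\le\beta_{r-1}+\eta$. Using (A.1) at $j$ and then at $i$,
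$$\ell_i(y)\le\lambda(\beta_{r-1}+\eta+\delta_1)+\delta_1+\eta\le\beta_r.\tag{A.2}$$
So the candidate belongs to $A_i^r$. With $U^r=\bigcup_{j\in\mathcal H}A_j^r$, we have shown
$$U^{r-1}\subseteq A_i^r\subseteq U^r,\qquad |U^0|\ge h,\qquad |U^K|\le M.$$

If the $\prec_t$-first element of $U^{r_t}$ lies in $U^{r_t-1}$, it is the first element of every $A_i^{r_t}$, and $\mathcal C_t=0$. Since $R$ is independent of the run, Lemma A.1 gives
$$\Pr[\mathcal C_R=0]\ge(h/M)^{1/K}-\zeta-\Pr[\mathcal E^c].$$
Substituting $|\mathcal U|=n(2dT^2+1)^d$ into $\zeta$ proves (3.3). ∎

## B Quorum Relay: Proofs

### B.1 Two Structural Lemmas

Write $Q[t]$ for the truncation of a quorum $Q$ to depth $t$. Truncation preserves labels. It therefore preserves the size of a quorum and cannot decrease the size of an intersection of quorums.

**Lemma B.1.** *If quorums $Q,Q'$ of the same depth $t\ge1$ intersect, then $|Q^-\cap Q'^-|>|Q|/3>n/5$.*

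*Proof.* Let $u\in Q\cap Q'$. By (4.1), both truncations lie in the $n$-element set $\operatorname{ch}(u)$. Their intersection has size at least
$$|Q|+|Q'|-n>|Q|-2n/5>|Q|/3.\qquad∎$$

A *claw* is a vertex with three pairwise nonadjacent neighbors. A *net* is a triangle with one pendant vertex attached to each corner. The next fact belongs to the known theory of graphs excluding both (see Shepherd, 1991). We include a proof.

**Lemma B.2.** *In a graph with no induced claw or net, the set $V_r$ of vertices at distance $r$ from a fixed root contains no three pairwise nonadjacent vertices.*

*Proof.* Take a counterexample $a_1,a_2,a_3\in V_r$ with $r$ minimal. Since there is no claw, $r\ge2$.

Choose a neighbor $p_k\in V_{r-1}$ of each $a_k$. No vertex of $V_{r-1}$ is adjacent to two of the $a_k$, because its neighbor in $V_{r-2}$ would complete a claw. So the $p_k$ are distinct, and $p_k$ is not adjacent to $a_l$ for $l\ne k$.

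By minimality of $r$, we may assume that $p_1$ and $p_2$ are adjacent. Let $z\in V_{r-2}$ be a neighbor of $p_1$. Then $z$ is adjacent to $p_2$, since otherwise $a_1,p_2,z$ are the leaves of a claw at $p_1$.

If $r\ge3$, the triangle $p_1p_2z$ forms a net with $a_1$, $a_2$, and a neighbor of $z$ in $V_{r-3}$. If $r=2$, then $z$ is the root and is adjacent to $p_3$. There are three cases.

- If $p_3$ is adjacent to neither $p_1$ nor $p_2$, the triangle $p_1p_2z$ forms a net with $a_1,a_2,p_3$.
- If it is adjacent to both, the triangle $p_1p_2p_3$ forms a net with $a_1,a_2,a_3$.
- If it is adjacent to exactly one, say $p_1$, then $a_1,p_2,p_3$ are the leaves of a claw at $p_1$.

Each case is a contradiction. ∎

### B.2 Proof of Theorem 4.1

Since $h>3n/5$, the honest views of each depth form a quorum, by induction on the depth. Hence every honest child of an honest view is trusted. This proves (2.1). We prove (2.2) in four steps.

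**Step 1: Listed candidates lie on short chains of quorums.** A candidate in $\Lambda_i^K$ is the depth-$0$ truncation of the last view in a sequence
$$w_0=v_i^{t_0+K},\ w_1,\ \dots,\ w_K,$$
where $w_r$ is a trusted child of $w_{r-1}$. Let $Q_r$ be a quorum containing $w_{r-1}^-$ and $w_r$, and let $Q_0$ be the honest quorum containing $w_0$. After truncation to depth $t_0$, consecutive quorums intersect.

Choose one such chain for each candidate in each honest list $\Lambda_i^K$. Let $\mathcal Q$ be the family of all their quorums, truncated to depth $t_0$. In the intersection graph of $\mathcal Q$, every member is within distance $K$ of the honest quorum, which we call the root. Every candidate counted in (2.2) lies in $Q[0]$ for some $Q\in\mathcal Q$.

Let $\mathcal I\subseteq\mathcal Q$ be a maximal subfamily whose depth-$2$ truncations are pairwise disjoint. Steps 2 and 3 show that $|\mathcal I|\le2K+1$.

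**Step 2: A small counterexample stabilizes under truncation.** Suppose $|\mathcal I|\ge2K+2$. Take $2K+2$ of its members together with shortest paths to the root. This gives a family $\mathcal F$ of at most $2(K+1)^2$ quorums.

Let $X_t$ be the graph on $\mathcal F$ in which distinct members are adjacent when their depth-$t$ truncations intersect. Edges can only be added as $t$ decreases. The sequence
$$X_{t_0}\subseteq X_{t_0-2}\subseteq\dots\subseteq X_2$$
has $t_0/2-1>\binom{|\mathcal F|}2$ inclusions. So $X_t=X_{t-1}=X_{t-2}=:X$ for some $t\ge4$.

**Step 3: The graph $X$ has no induced claw or net.** Suppose $Q$ has three neighbors in $X$. By Lemma B.1, each covers more than a third of $Q$ at depth $t-1$. Consequently,
$$\text{two of the three neighbors and }Q\text{ have a common view at depth }t-1.\tag{B.1}$$
Since $X_{t-1}=X$, this excludes claws.

Now suppose $Q_1,Q_2,Q_3$ form the triangle of an induced net, with respective pendants $P_1,P_2,P_3$. Apply (B.1) to $Q_1$ and its neighbors $Q_2,Q_3,P_1$. As $P_1$ is adjacent to neither $Q_2$ nor $Q_3$, the three $Q_k$ have a common view $u$ at depth $t-1$. By (4.1), $\operatorname{ch}(u)$ contains the sets
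$$Q_1[t-2],\qquad Q_2[t-2]\cap P_2[t-2],\qquad Q_3[t-2]\cap P_3[t-2].$$
These sets are pairwise disjoint, because $Q_1,P_2,P_3$ are pairwise nonadjacent in $X_{t-2}$. Their sizes exceed $3n/5$, $n/5$, and $n/5$, the last two by Lemma B.1. This contradicts $|\operatorname{ch}(u)|=n$.

Every vertex of $X$ is within distance $K$ of the root. By Lemma B.2, an independent set in $X$ has at most $2K+1$ vertices. But the chosen $2K+2$ members of $\mathcal I$ are independent in $X_2$, and hence in $X$. This contradiction proves $|\mathcal I|\le2K+1$.

**Step 4: Counting candidates.** By maximality, every $Q'\in\mathcal Q$ meets some $Q\in\mathcal I$ at depth $2$. By Lemma B.1 and (4.1), each candidate in $Q'[0]$ is then a child of more than $|Q|/3$ views in $Q[1]$.

The views in $Q[1]$ have $n|Q|$ children in total, counted with multiplicity. So each $Q\in\mathcal I$ accounts for at most $3n$ candidates, and the total is at most $3n(2K+1)$. ∎

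### B.3 Proof of Theorem 4.2

**Part (i).** Since $h>3n/5$, Theorem 4.1 gives $M/h\le10K+5$. Therefore
$$(h/M)^{1/K}\ge1-\frac{\log(10K+5)}K.$$
This is at least $1-p$ for some $K=\mathcal O(p^{-1}\log(1/p))$. Apply Theorem 3.1.

**Part (ii).** Take $K=1$ and $M=n$. Each node sends its candidate to everyone. Let $\Lambda_i^0=\{(i,y_i)\}$, and let $\Lambda_i^1$ hold the at most one candidate received from each sender, including $i$.

At index $t$, node $i$ selects the candidate of node $1+(t\bmod n)$ if it belongs to $A_i^1$. Otherwise it selects its own. The proof of (3.2) is unchanged.

On the event $\mathcal E$, inequality (A.2) shows that every honest candidate belongs to every honest $A_i^1$. All honest nodes therefore agree at the indices assigned to honest nodes. There are at least $h\lfloor T/n\rfloor$ such indices.

**Part (iii).** We use the following result of Lamport et al. (1982, Section 5). With unforgeable signatures and a connected honest subgraph, any node can broadcast against any number of Byzantine nodes. All honest nodes decide on the same value, and it is the sender's value if the sender is honest.

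Broadcast every $y_j$, and let every list $\Lambda_i^r$ be the resulting common set of $n$ candidates. This protocol admits budget $M=n$, and $(h/n)^{1/K}\ge1-(\log n)/K\ge1-p$. Apply Theorem 3.1. ∎

## C Proofs of the Lower Bounds

A *virtual network* is a finite set of nodes, each with a label in $[n]$ and an objective, covered by $h$-element sets called *cells*. We require that, for each node $u$, the nodes in the union of all cells containing $u$ have distinct labels.

Run the algorithm on this network, starting all nodes at the origin. Each node executes the code of its label and communicates with the nodes that share a cell with it. It receives empty messages from all remaining labels. Its output is its model at the common index $R$.

**Lemma C.1.** *The outputs in any cell have the same joint law as the honest outputs in a real execution on the complete graph, with that cell's labels and objectives as the honest ones.*

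*Proof.* The Byzantine nodes jointly simulate all virtual nodes outside the cell. For a member $u$ of the cell, each outside neighbor carries a label not used in the cell, and these labels are distinct. The Byzantine node with that label can therefore exchange the simulated messages with $u$. ∎

### C.1 Proof of Theorem 5.1(i)

We show that any integers $s\ge1$ and $D,m\ge2$ satisfying
$$Ds\le h,\qquad s+m(h-s)\le n\tag{C.1}$$
force
$$\alpha\le\frac D{m(D-1)}.\tag{C.2}$$

**Labels.** Choose disjoint $s$-element sets $P_1,\dots,P_D\subseteq[h]$. By (C.1), for each $k$ there is a permutation $\tau_k$ of $[n]$ of order $m$ that fixes $P_k$ pointwise and makes the sets $\tau_k^a([h]\setminus P_k)$, $0\le a<m$, pairwise disjoint.

Let $W$ be the free product of $D$ cyclic groups of order $m$, with generators $w_1,\dots,w_D$. Fix an integer $g>9$. Free products of finite groups are residually finite (Gruenberg, 1957). Hence $W$ has a finite quotient $\Gamma$ with two properties:

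- No nonempty reduced word with at most $g$ syllables is trivial in $\Gamma$.
- The assignment $w_k\mapsto\tau_k$ defines a homomorphism $\theta\mapsto\pi_\theta$ from $\Gamma$ to the permutations of $[n]$.

**Cells.** Let $\mathcal P$ be the set of pairs $(k,\theta\langle w_k\rangle)$ with $k\in[D]$ and $\theta\in\Gamma$. Index the cells by $c=(\theta,\xi)\in\Gamma\times\mathbb Z_m^{\mathcal P}$. The map
$$(\theta,\xi)\mapsto\big(\theta w_k,\ \xi+\mathbf 1_{(k,\theta\langle w_k\rangle)}\big)$$
has orbits of size $m$. We call them *junctions of type $k$*.

Cell $c$ has nodes $(c,z)$ for $z\in[h]$, labeled $\pi_\theta(z)$. For $z\in P_k$, identify the nodes $(c,z)$ across all cells in a junction of type $k$. This respects labels because $\tau_k$ fixes $P_k$.

Each node now lies either in one cell or in the $m$ cells of one junction. The choice of $\tau_k$ makes all labels in the union of those cells distinct. We have therefore built a virtual network.

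**Objectives.** Encode each coordinate of $\xi$ by a scaled standard basis vector of $\mathbb R^m$. This gives vectors $a(\xi)$ with
$$\|a(\xi)-a(\xi')\|=\tfrac{\delta_1}2\sqrt{\operatorname{Ham}(\xi,\xi')},$$
where $\operatorname{Ham}$ is Hamming distance. Each node picks one of its cells $(\theta,\xi)$ and receives the quadratic objective with gradient $Lx-a(\xi)$.

In a cell $c=(\theta,\xi)$, all assigned vectors lie within $\delta_1/2$ of $a(\xi)$, and so does their mean. Thus Assumption 3 holds for the cell's average objective $F_c$.

**Good cells form a forest.** Put $\varrho=\delta_1(\sqrt g-3)/4$. Call a cell *good* if all its nodes output the same $x$ and $\|\nabla F_c(x)\|\le\varrho$. Two good cells with the same output satisfy
$$\|a(\xi)-a(\xi')\|\le2\varrho+\delta_1<\tfrac{\delta_1}2\sqrt g.\tag{C.3}$$

Consider the incidence graph between good cells and all junctions, and suppose it contains a cycle. Going around the cycle, repeatedly if necessary, gives a non-backtracking walk $c_0,J_1,c_1,\dots,J_g,c_g$. Consecutive cells share a node, so all these cells have the same output.

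Write $c_l=(\theta_l,\xi_l)$ and let $k_l$ be the type of $J_l$. Then $\theta_l=\theta_{l-1}w_{k_l}^{a_l}$ with $a_l\not\equiv0\pmod m$, and $k_l\ne k_{l+1}$. Step $l$ changes exactly the coordinate $(k_l,\theta_l\langle w_{k_l}\rangle)$ of $\xi$.

These $g$ coordinates are distinct. Indeed, suppose steps $l<l'$ change the same coordinate, of type $k$. Then $\theta_l^{-1}\theta_{l'-1}\in\langle w_k\rangle$. This element is represented by a nonempty reduced word with fewer than $g$ syllables, whose last syllable is not of type $k$. Appending a power of $w_k$, if needed, gives a nonempty reduced word with at most $g$ syllables that is trivial in $\Gamma$. This is impossible.

Hence $\operatorname{Ham}(\xi_0,\xi_g)=g$, contradicting (C.3). The incidence graph is a forest.

**Counting.** Suppose $N'$ of the $N$ cells are good. The forest has $DN'$ edges and $N'+DN/m$ vertices. Thus $N'/N\le D/(m(D-1))$ in every outcome.

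By Lemma C.1 and Markov's inequality, each of the finitely many cells is good with probability at least $\alpha-\varepsilon^2/\varrho^2-o(1)$. Letting $T\to\infty$ and then $g\to\infty$ proves (C.2).

**Choice of parameters.** First take $s=1$, $D=h$, and $m=\lfloor(n-1)/(h-1)\rfloor$. Then $m(h-1)\ge b+1$, so (C.2) gives $\alpha\le h/(b+1)$. If $m=1$, this bound exceeds one and is trivial.

Next let $b\ge2n/5$. If $h\ge3$, the values $D=3$, $m=2$, and $s=\max\{1,2h-n\}$ satisfy (C.1), which gives $\alpha\le3/4$. If $h=2$, then $b\ge2$, and the first bound gives $\alpha\le2/3$. ∎

### C.2 Proof of Theorem 5.1(ii) and (iii)

Let $s=\lfloor h/2\rfloor$. Since $b\ge n/3$, we have $h-s\le b$.

Build a path of cells $c=-k,\dots,k$. Cell $c$ consists of two groups of $s$ nodes, indexed by $c-\frac12$ and $c+\frac12$, and $h-2s$ private nodes. Label the cells from left to right, giving the $h-s$ new nodes distinct labels unused in the previous cell. This is a virtual network.

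Give group $z$ an objective $\phi_z:\mathbb R\to\mathbb R$. Give the private nodes of cell $c$ the objective $F_c=(\phi_{c-1/2}+\phi_{c+1/2})/2$, which is then the cell's average. We use two families:
$$\phi_z'(x)=Lx+2z\delta_1,\tag{C.4}$$
$$\phi_z'(x)=\lambda^{|z|-1/2}\big(\lambda^{-k}Lx+\delta_1\operatorname{sign}z\big).\tag{C.5}$$

In (C.4), each group gradient differs from $F_c'$ by $\delta_1$ in absolute value. In (C.5), the difference is $\delta_1$ for $c=0$, and it is $\frac{\lambda-1}{\lambda+1}|F_c'|=\delta_2|F_c'|$ otherwise. So every cell satisfies Assumptions 2 and 3.

The function $F_k'-F_{-k}'$ is a constant $\Delta$. It equals $4k\delta_1$ in (C.4) and is at least $\lambda^k\delta_1$ in (C.5).

**Part (ii).** By Lemma C.1 and a union bound, all cells agree internally with probability at least $1/2-o(1)$. In that event all nodes output one point $x$, and $F_k'(x)^2+F_{-k}'(x)^2\ge\Delta^2/2$. Hence $2\varepsilon^2\ge\Delta^2/4$. Applying this to both families proves the claim.

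**Part (iii).** Use (C.4), and let $\bar x_z$ be the mean output of group $z$. Since $s/h\ge1/3$, the gradient disagreement in cell $c$ is at least
$$\frac s{2h}L^2(\bar x_{c+1/2}-\bar x_{c-1/2})^2\ge\frac{L^2}6(\bar x_{c+1/2}-\bar x_{c-1/2})^2.$$
Moreover,
$$4k\delta_1\le|F_k'(\bar x_{k+1/2})|+|F_{-k}'(\bar x_{-k-1/2})|+L\sum_{c=-k}^k|\bar x_{c+1/2}-\bar x_{c-1/2}|.$$
If (iii) failed, taking expectations and letting $T\to\infty$ would give $4k\delta_1\le2\varepsilon+(2k+1)\sqrt3\,\delta_1$ for every $k$. This is false for large $k$. ∎

**Why some knowledge of $\delta_1$ is needed.** Use (C.5) with $k=1$ and $\lambda=1$. Each outer cell then has identical objectives, and the two outer cells have different minimizers. An algorithm with floor $\mathcal O(\delta_1^2)$ for every $\delta_1$ simultaneously must converge to the respective minimizer in each outer cell. Its agreement probability in the middle cell therefore tends to zero.
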